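\documentclass[3p]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\biboptions{authoryear}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\K{\mathcal{K}}
\def\Ki{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\cS{\mathcal{S}}
\def\mer{\hfill $\circ$}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{claim}{Claim}
\newdefinition{defin}[teo]{Definition}
\newdefinition{ex}[teo]{Example}
\newdefinition{as}{Assumption}
\newdefinition{rem}{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{ISS implies Discounted iISS for Time-Varying Impulsive Systems\\ under Sharp Conditions on Regularity and Impulse Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For time-varying impulsive systems with Lipschitz flows and suitably continuous data, input-to-state stability (ISS) is known to imply integral ISS (iISS) in the strong sense, where jumps count as elapsed time. We show that strong ISS is in fact equivalent to an exponentially discounted iISS estimate. We assume only that, uniformly in time and on bounded sets, the flow map is bounded and one-sided Osgood and the jump map is continuous in the state. Neither the Osgood condition nor the continuity can be dropped. In the usual (weak) sense, we show that the implication can fail even for a scalar system with time-invariant, globally Lipschitz maps. For one-sided Lipschitz flows and jump maps in a prescribed continuity class, such as the Lipschitz class, we determine exactly the sets of impulse-time sequences over which weak ISS always implies weak iISS. Some of these sequences have unboundedly many impulses per unit of time.
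\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A stability estimate for a system with inputs has to specify how the input is measured. Input-to-state stability (ISS) uses the amplitude of the input \citep{S89}, while integral ISS (iISS) uses its energy \citep{S98}. An input of small energy may have large amplitude, so it is not evident that the first property implies the second.

The implication does hold for time-invariant differential equations \citep{S98} and hybrid systems \citep{NKG17}, where it follows from converse Lyapunov theorems. \citet{HM19} proved it for time-varying and switched systems under uniform continuity and Lipschitz conditions, by comparing trajectories. For time-varying differential equations with sufficiently regular dynamics, \citet{HLRM25} derived from ISS a dissipative Lyapunov function, and from this a bound in terms of input power. In infinite dimensions, iISS was characterized by \citet{MRH23}, and the implication for linear time-invariant systems with essentially bounded inputs was obtained by \citet{APS26}.

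For impulsive systems, each property has two versions. In the usual, or \emph{weak}, version the effect of the initial state decays with elapsed time \citep{HLT08}. In the \emph{strong} version it decays with elapsed time plus number of jumps. The result closest to ours is the main theorem of \citet{HM20a}: strong ISS implies strong iISS if the flow and jump maps are suitably continuous in state and input, and the flow map is Lipschitz in the state. That theorem covers the weak version when the number of impulses per unit of time is bounded, because the two versions then coincide. The general weak case is left there as a question. \citet{HM20b} later showed that weak zero-input stability, together with boundedness under inputs of bounded energy, does not imply weak iISS. Their counterexample is not ISS, and so does not answer the question.

This paper strengthens the theorem and answers the question. Our contributions are the following.
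\begin{enumerate}[1)]
\item We prove that strong ISS is \emph{equivalent} to an iISS estimate in which past inputs are discounted exponentially, and in which the inputs at impulse times enter through a maximum instead of a sum. The hypotheses (Assumption~\ref{as:main}) are uniform local boundedness and a one-sided Osgood condition for the flow maps, and uniform continuity in the state for the jump maps. No continuity in the input is needed.
\item We show that strong ISS ceases to imply iISS if the Osgood modulus is replaced by any concave non-Osgood one, or if the jump map is allowed to be discontinuous.
\item In the weak case, we consider one-sided Lipschitz flow maps and jump maps whose moduli of continuity are iterates of a given concave function $\omega$. Weak ISS implies weak iISS for all such families with impulse times in a given set if and only if that set contains no \emph{$\omega$-cascade} (Definition~\ref{def:cascade}). For each $\omega$, this is strictly weaker than a bound on the number of impulses per unit of time. If the modulus of the jump maps is not prescribed, as in \citet{HM20a}, such a bound is necessary as well as sufficient.
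\end{enumerate}
The necessity statements concern the validity of the implication over a whole class of systems. An individual system may be iISS without satisfying our conditions.

Several ingredients come from earlier work. Comparing a trajectory with the one produced by a truncated input, and controlling the discarded part by the Schwarz inequality, are ideas of \citet{HM19,HM20a}. Our counterexamples adapt the scheduled jump map with geometrically spaced fixed points of \citet{HM20b}. For time-invariant differential equations, fading-memory forms of ISS go back to \citet{PW96} and \citet{G02}. The main new difficulty is that, in the weak case, two trajectories need not stay close even over a short interval. We therefore restart the comparison whenever the jumps could have amplified the error too much, and use the absence of cascades to bound the number of restarts.

Section~\ref{sec:stab} introduces the systems and the stability properties. Section~\ref{sec:char} characterizes ISS by the discounted estimate. Section~\ref{sec:main} contains the results on the implication from ISS to iISS, with their converses and two examples. Three lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

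\textbf{Notation.} We write $\N=\{1,2,\ldots\}$ and $s_+=\max\{s,0\}$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The class $\K$ consists of the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at $0$, and $\Ki$ of its unbounded members. We write $\beta\in\KL$ if $\beta(\cdot,s)\in\Ki$ for each $s$, and $\beta(r,\cdot)$ is nonincreasing with limit $0$ for each $r$. The $j$-th iterate of a function $\omega$ is $\omega^{[j]}$, with $\omega^{[0]}$ the identity. Left limits are denoted by $x(t^-)$. Maxima and suprema over the empty set are $0$.

\section{Impulsive Systems and their Stability}
\label{sec:stab}

\subsection{Systems and solutions}

Let $\Gamma$ be the collection of all impulse-time sequences, that is, sets $\gamma\subset(0,\infty)$ having finitely many points in each bounded interval. For an interval $I$, put $n^\gamma_I=\#(\gamma\cap I)$. An impulsive system $(\gamma,f,G)$ is given by
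\begin{subequations}
\label{eq:sys}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\label{eq:flow}\\
x(t)&=G(t,x(t^-),u(t)), && t\in\gamma,\label{eq:jump}
\end{align}
\end{subequations}
where $\gamma\in\Gamma$ and $f,G:\R_{\ge0}\times\R^n\times\R^m\to\R^n$. In the notation of \citet{HM20a}, $G(t,\xi,\mu)=\xi+g(t,\xi,\mu)$.

Inputs are measurable, locally essentially bounded functions $u:\R_{\ge0}\to\R^m$. They are defined at every point, since their values on $\gamma$ matter. Throughout, $f$ is continuous in $\xi$, and $t\mapsto f(t,\xi,u(t))$ is measurable for each $\xi$ and each input $u$.

A solution is a right-continuous function $x:[t_0,T_x)\to\R^n$, with $t_0\ge0$, that is a Carath\'eodory solution of \eqref{eq:flow} between impulse times, and that has a left limit and satisfies \eqref{eq:jump} at each point of $\gamma\cap(t_0,T_x)$. Thus no jump takes place at $t_0$. Solutions need not be unique.

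\subsection{Families of systems}

We work with families $\Sigma_\Lambda=\{(\gamma_\lambda,f_\lambda,G_\lambda)\}_{\lambda\in\Lambda}$, where $\Lambda$ is any nonempty set. The family is \emph{over} $\cS\subset\Gamma$ if $\gamma_\lambda\in\cS$ for all $\lambda$. The set $\cS$ is \emph{uniformly incrementally bounded} (UIB) if
\[
\sup\{n^\gamma_{(a,a+1]}:\gamma\in\cS,\ a\ge0\}<\infty .
\]
This is equivalent to the definition in \citet{HM20a}. We omit the index $\lambda$ when one member is under consideration.

\subsection{Stability properties}

For $s\le t$, the \emph{weak clock} is $\theta(s,t)=t-s$ and the \emph{strong clock} is $\theta(s,t)=t-s+n^{\gamma}_{(s,t]}$. Both are additive over adjacent intervals. We write $\|u\|_I$ for the larger of the essential supremum of $|u|$ on $I$ and the supremum of $|u|$ on $\gamma\cap I$.

\begin{defin}
Fix one of the two clocks. The family $\Sigma_\Lambda$ is
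\begin{enumerate}[a)]
\item ISS if there are $\beta\in\KL$ and $\rho\in\Ki$ with
\begin{equation}
\label{eq:iss}
|x(t)|\le\max\big\{\beta(|x(t_0)|,\theta(t_0,t)),\ \rho(\|u\|_{(t_0,t]})\big\};
\end{equation}
\item iISS if there are $\beta\in\KL$ and $\alpha,\rho_1,\rho_2\in\Ki$ with
\begin{equation}
\label{eq:iiss}
\alpha(|x(t)|)\le\beta(|x(t_0)|,\theta(t_0,t))+\int_{t_0}^t\rho_1(|u(s)|)\,ds+\sum_{\tau\in\gamma\cap(t_0,t]}\rho_2(|u(\tau)|);
\end{equation}
\item discounted iISS (diISS) if there are $\alpha,\alpha_0,\chi\in\Ki$ with
\begin{equation}
\label{eq:diiss}
\alpha(|x(t)|)\le e^{-\theta(t_0,t)}\alpha_0(|x(t_0)|)+\int_{t_0}^t e^{-\theta(s,t)}\chi(|u(s)|)\,ds+\max_{\tau\in\gamma\cap(t_0,t]}e^{-\theta(\tau,t)}\chi(|u(\tau)|).
\end{equation}
\end{enumerate}
Each inequality must hold for every member, every input $u$, every corresponding solution $x$ and every $t\in[t_0,T_x)$. The words \emph{weakly} and \emph{strongly} indicate the clock.
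\end{defin}

Replacing the maximum in \eqref{eq:iss} by a sum gives the same property. Hence a) and b) agree with the definitions in \citet{HM20a}. Each strong property implies the corresponding weak one.

\begin{rem}
\label{rem:diiss}
For either clock, diISS implies both iISS and ISS. For iISS, bound the weights of the input terms by $1$ and the maximum by a sum. For ISS, note that $\theta(s,t)\ge t-s$, so that the input terms add up to at most $2\chi(\|u\|_{(t_0,t]})$. The same inequality for $\theta$ shows that the integral in \eqref{eq:diiss} is at most $2\sup_{a\ge0}\int_a^{a+1}\chi(|u(s)|)\,ds$. This bound can be finite for inputs of unbounded amplitude and infinite energy. Finally, integrating \eqref{eq:diiss} gives
\[
\int_{t_0}^t\alpha(|x(s)|)\,ds\le\alpha_0(|x(t_0)|)+\int_{t_0}^t\chi(|u(s)|)\,ds+\sum_{\tau\in\gamma\cap(t_0,t]}\chi(|u(\tau)|),
\]
an impulsive version of the integral-to-integral estimate of \citet{S98}.\mer
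\end{rem}

\section{A characterization of ISS}
\label{sec:char}

This section gives four situations in which ISS and diISS are the same property.

\subsection{Assumptions and statement}

\begin{as}
\label{as:main}
The following bounds hold for all $\lambda\in\Lambda$ and $t\ge0$, with comparison functions independent of both.
\begin{enumerate}[i)]
\item There are $\nu\in\K$ and a positive nondecreasing function $N$ such that $|f_\lambda(t,\xi,\mu)|\le N(|\xi|)(1+\nu(|\mu|))$ for all $\xi,\mu$.
\item For each $R>0$ there is $\eta_R\in\Ki$ with $\int_0^1ds/\eta_R(s)=\infty$ such that, for $|\xi_1|,|\xi_2|,|\mu|\le R$,
\[
\langle\xi_1-\xi_2,\,f_\lambda(t,\xi_1,\mu)-f_\lambda(t,\xi_2,\mu)\rangle\le|\xi_1-\xi_2|\,\eta_R(|\xi_1-\xi_2|).
\]
\item For each $R>0$ there is $\zeta_R\in\Ki$ such that, for $|\xi_1|,|\xi_2|,|\mu|\le R$,
\[
|G_\lambda(t,\xi_1,\mu)-G_\lambda(t,\xi_2,\mu)|\le\zeta_R(|\xi_1-\xi_2|).
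\]
\end{enumerate}
\end{as}

By i), solutions exist from every initial condition, and a bounded maximal solution is defined for all future time.

We denote by (HM) the hypotheses on the maps in the main theorem of \citet{HM20a}, namely Assumption~3 of the arXiv version and the standing assumptions there. They require $f_\lambda$ and $g_\lambda$ to vanish at $(\xi,\mu)=(0,0)$ and to have moduli of continuity in $\xi$ and in $\mu$, uniformly in $t$ and $\lambda$ and up to a constant factor on each bounded set. The modulus of $f_\lambda$ in $\xi$ must be linear. Clearly (HM) implies Assumption~\ref{as:main}. The latter also admits quantized inputs, log-Lipschitz flow maps, and terms such as $-\operatorname{sgn}(\xi)\sqrt{|\xi|}$.

For the weak clock we need to record how much a jump can expand distances.

\begin{defin}
A \emph{gauge} is a concave $\omega\in\Ki$ such that $\omega(s)\ge2s$ for all $s$. A family is \emph{$\omega$-regular} if it satisfies Assumption~\ref{as:main} with $\eta_R(s)=L_Rs$ and $\zeta_R=\omega^{[q_R]}$, for some $L_R>0$ and $q_R\in\N$.
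\end{defin}

We take $q_R$ minimal, so that it is nondecreasing in $R$. The gauge $2s$ gives the jump maps that are Lipschitz on bounded sets, and $2s+\sqrt s$ those that are H\"older on bounded sets. The iterates of any gauge are concave, hence subadditive, and satisfy
\begin{equation}
\label{eq:gauge}
\omega^{[j]}(cs)\le c\,\omega^{[j]}(s)\quad\text{for }c\ge1,\qquad\quad\omega^{[j+l]}\ge2^l\,\omega^{[j]} .
\end{equation}

Given a gauge $\omega$, $\gamma\in\Gamma$, $q\in\N$ and $0\le a\le t$, define the \emph{amplification}
\begin{equation}
\label{eq:A}
A^\gamma_q(a,t)=\max_{a\le s\le t}\ \omega^{[q\,n^\gamma_{[s,t]}]}(s-a).
\end{equation}
It is the size reached by an error that accumulates at unit speed from $a$ to $s$ and is then expanded by all remaining jumps. The maximum is attained at $s=t$ or at a point of $\gamma\cap(a,t]$. It does not decrease when $q$ or the interval is enlarged. As a function of $t$, it vanishes at $a$, is right-continuous, is continuous off $\gamma$, and satisfies
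\begin{equation}
\label{eq:Ajump}
A^\gamma_q(a,\tau)=\omega^{[q]}\big(A^\gamma_q(a,\tau^-)\big)\qquad\text{for }\tau\in\gamma,\ \tau>a .
\end{equation}

\begin{defin}
\label{def:cascade}
An interval $(a,t]$ is a \emph{$(D,q,K)$-burst} of $\gamma$ if $t-a\le D$ and $A^\gamma_q(a,t)\ge K$. A set $\cS\subset\Gamma$ contains
\begin{enumerate}[a)]
\item an \emph{ascending $\omega$-cascade} if there are numbers $D_i>0$ and $q_i\in\N$, $i\in\N$, with the following property: for every $K\in\N$ there are $\gamma\in\cS$ and times $0\le t_0<\cdots<t_K$ such that $I_i=(t_{i-1},t_i]$ is a $(D_i,q_i,K)$-burst of $\gamma$ for $i=1,\ldots,K$;
\item a \emph{descending $\omega$-cascade} if the same holds with $q_i$ independent of $i$, with times $t_0>\cdots>t_K\ge0$, and with $I_i=(t_i,t_{i-1}]$.
\end{enumerate}
If it contains neither, $\cS$ is \emph{$\omega$-cascade-free}.
\end{defin}

Since $A^\gamma_q(a,t)\le\omega^{[q\,n^\gamma_{(a,t]}]}(t-a)$, a UIB set is $\omega$-cascade-free for every $\omega$. Example~\ref{ex:free} gives cascade-free sets that are not UIB.

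\begin{teo}
\label{thm:char}
Let $\Sigma_\Lambda$ be a family over $\cS$ that satisfies Assumption~\ref{as:main}. Suppose that one of the following holds:
\begin{enumerate}[{C}1)]
\item the clock is strong;
\item the clock is weak and $\cS$ is UIB;
\item the clock is weak and the jump maps are nonexpansive, i.e.\ $\zeta_R(s)=s$ for all $R$;
\item the clock is weak and, for some gauge $\omega$, the family is $\omega$-regular and $\cS$ is $\omega$-cascade-free.
\end{enumerate}
Then $\Sigma_\Lambda$ is ISS if and only if it is diISS.
\end{teo}

\subsection{Preliminary results}
\label{sec:prelim}

In this subsection the hypotheses of Theorem~\ref{thm:char} are in force, and \eqref{eq:iss} holds with $\beta(r,0)\ge r$. All constants are independent of $\lambda$ and of the initial time. The letter $x$ denotes any solution of any member, with input $u$, whose domain contains the times mentioned.

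An input is \emph{$(b,\delta)$-small on} an interval $I$ if
\begin{equation}
\label{eq:small}
\sup_{\tau\in\gamma\cap I}|u(\tau)|\le b\qquad\text{and}\qquad\int_{I\cap\{|u|>b\}}\big(1+\nu(|u(s)|)\big)^2ds\le\delta .
\end{equation}
This property is preserved when $b$ or $\delta$ increases and when $I$ shrinks.

Define $r_k$, for $k\in\Z$, by $r_0=1$ and $r_{k+1}=2\beta(r_k,0)$. Then $r_{k+1}\ge2r_k$. Choose $T_k\ge1$ such that $\beta(r_k,T_k)\le r_{k-1}/2$, and put
\[
b_k=\rho^{-1}(r_{k-1}/2),\qquad R_k=\max\{r_{k+1},b_k\}.
\]
In case C4, also put $Q_k=2q_{R_k}+2$, which is nondecreasing in $k$.

Fix a member and a threshold $K\in\N$. The \emph{step of level $k$ from $a$} is the interval $(a,\sigma]$, where $\sigma>a$ is the first time at which
\[
\theta(a,\sigma)\ge T_k\qquad\text{or, in case C4 only,}\qquad A^\gamma_{Q_k}(a,\sigma)\ge K .
\]
This time exists by right-continuity, and satisfies $\sigma-a\le T_k$ and $\theta(a,\sigma)\le T_k+1$. The step is \emph{full} if $\theta(a,\sigma)\ge T_k$, and \emph{interrupted} otherwise. Interrupted steps occur only in case C4, and they are $(T_k,Q_k,K)$-bursts.

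The first lemma says that a step raises the level of the state by at most one, and that a full step lowers it. It is proved in Section~\ref{sec:pf-step}.

\begin{lema}
\label{lem:step}
For every $k\in\Z$ and $K\in\N$ there is $\delta>0$ with the following property. Let $(a,\sigma]$ be a step of level $k$ and let $t\in[a,\sigma]$. If $|x(a)|\le r_k$ and $u$ is $(b_k,\delta)$-small on $(a,t]$, then $|x(t)|\le r_{k+1}$. If moreover the step is full and $t=\sigma$, then $|x(t)|\le r_{k-1}$.
\end{lema}

The second lemma is where the absence of cascades is used. It is proved in Section~\ref{sec:pf-return}.

\begin{lema}
\label{lem:return}
There are integers $h(k)>k$, with $h(k)\to-\infty$ as $k\to-\infty$, and numbers $\delta_k,\bar T_k>0$, $k\in\Z$, with the following property. For each member, each $k$ and each $a\ge0$ there is $a'>a$ such that $1\le\theta(a,a')\le\bar T_k$ and such that, whenever $t\in[a,a']$, $|x(a)|\le r_k$ and $u$ is $(b_k,\delta_k)$-small on $(a,t]$,
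\[
|x(t)|\le r_{h(k)},\qquad\text{and}\qquad|x(t)|\le r_{k-1}\ \text{ if }t=a'.
\]
\end{lema}

Iterating it gives a statement valid on intervals of any length.

\begin{lema}
\label{lem:levels}
There are strictly increasing sequences $(\hat r_i)_{i\in\Z}$ and $(\hat b_i)_{i\in\Z}$, both with limits $0$ at $-\infty$ and $\infty$ at $\infty$, and numbers $\hat\delta_i\in(0,1/2]$ and $\hat T_i>0$, with the following property. If $t\ge a$, $|x(a)|\le\hat r_i$ and $u$ is $(\hat b_i,\hat\delta_i)$-small on $(a,t]$, then
\[
|x(t)|\le\hat r_{i+1},\qquad\text{and}\qquad|x(t)|\le\hat r_{i-1}\ \text{ if }\theta(a,t)\ge\hat T_i .
\]
\end{lema}

\begin{proof}
Apply Lemma~\ref{lem:return} repeatedly with the same $k$. Each application advances the clock by at least $1$, so finitely many of them reach any given $t$. Therefore
\begin{equation}
\label{eq:stay}
|x(a)|\le r_k\ \text{ and }\ u\text{ is }(b_k,\delta_k)\text{-small on }(a,t]\quad\Longrightarrow\quad|x(t)|\le r_{h(k)} .
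\end{equation}
Starting from $k_0=0$, choose integers $k_i$, $i\in\Z$, with $h(k_i)\le k_{i+1}$. This is possible for negative $i$ because $h(k)\to-\infty$. The $k_i$ are strictly increasing. Put
\[
\hat r_i=r_{k_i},\qquad\hat b_i=b_{k_{i-2}},\qquad\hat\delta_i=\min\Big\{\frac12,\min_{k_{i-2}\le k\le k_i}\delta_k\Big\},\qquad\hat T_i=\sum_{k_{i-2}<k\le k_i}\bar T_k .
\]
The first bound follows from \eqref{eq:stay} with $k=k_i$. If $\theta(a,t)\ge\hat T_i$, apply Lemma~\ref{lem:return} in turn with $k=k_i,k_i-1,\ldots,k_{i-2}+1$. This gives a time $a^*\in[a,t]$ with $|x(a^*)|\le r_{k_{i-2}}$. The second bound follows from \eqref{eq:stay}, applied from $a^*$ with $k=k_{i-2}$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

($\Leftarrow$) See Remark~\ref{rem:diiss}.

($\Rightarrow$) Take the sequences of Lemma~\ref{lem:levels}. By recursion in both directions from $c_0=\hat\delta_0$, choose $c_i>0$ such that
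\begin{equation}
\label{eq:c}
c_i\ge e^{\hat T_{i+2}+1}c_{i-1}\quad\text{for }i\in\Z,\qquad\quad c_i\le2^i\hat\delta_i\quad\text{for }i\le0 .
\end{equation}
The $c_i$ increase strictly from $0$ to $\infty$. Hence there are $\alpha,\alpha_0\in\Ki$ with $\alpha(\hat r_{i+3})=c_{i-1}$ and $\alpha_0(\hat r_i)=c_i$ for all $i$.

For $b>0$ let
\[
\chi_0(b)=(1+\nu(b))^2\,\sup\{c_i/\hat\delta_i:\hat b_i<b\}.
\]
Only finitely many positive indices occur in the supremum, and the largest index that occurs tends to $-\infty$ as $b\to0$. By \eqref{eq:c}, $\chi_0$ is therefore finite and tends to $0$ as $b\to0$. It is also nondecreasing, so it has a majorant $\chi\in\Ki$. For $b>\hat b_i$ we have $\chi(b)\ge(c_i/\hat\delta_i)(1+\nu(b))^2\ge2c_i$. Consequently, for any bounded interval $I$,
\begin{equation}
\label{eq:energy}
\int_I\chi(|u(s)|)\,ds\le c_i\ \text{ and }\ \max_{\tau\in\gamma\cap I}\chi(|u(\tau)|)\le c_i\quad\Longrightarrow\quad u\text{ is }(\hat b_i,\hat\delta_i)\text{-small on }I .
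\end{equation}

Fix a solution and a time $t\ge t_0$. Let $W>0$ be any upper bound for the right-hand side of \eqref{eq:diiss}. It suffices to show that $\alpha(|x(t)|)\le W$.

Put $w(a)=We^{\theta(a,t)}$ for $a\in[t_0,t]$. This function is decreasing and right-continuous, and $w(a)\ge w(a^-)/e$. By the choice of $W$, we have $\alpha_0(|x(t_0)|)\le w(t_0)$. Likewise, the integral and the maximum in \eqref{eq:energy}, taken over $I=(a,t]$, are at most $w(a)$. Thus
\begin{equation}
\label{eq:wsmall}
w(a)\le c_i\quad\Longrightarrow\quad u\text{ is }(\hat b_i,\hat\delta_i)\text{-small on }(a,t].
\end{equation}

Let $j\le l$ be the integers with $c_{j-1}<W\le c_j$ and $c_{l-1}<w(t_0)\le c_l$. Then $|x(t_0)|\le\hat r_l$. By \eqref{eq:wsmall} and Lemma~\ref{lem:levels}, $|x|\le\hat r_{l+1}$ on $[t_0,t]$. If $l=j$, this already gives $|x(t)|\le\hat r_{j+3}$.

Suppose that $l>j$. For $j\le i<l$, let $a_i\in(t_0,t]$ be the first time at which $w\le c_i$. Then $c_i/e\le w(a_i)\le c_i$, and \eqref{eq:c} yields
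\[
\theta(a_i,a_{i-1})=\ln\frac{w(a_i)}{w(a_{i-1})}\ge\ln\frac{c_i}{e\,c_{i-1}}\ge\hat T_{i+2}\qquad\text{for }j<i<l .
\]
Since $c_i\le c_{i+2}$, the input is $(\hat b_{i+2},\hat\delta_{i+2})$-small on $(a_i,t]$. We show by downward induction that $|x(a_i)|\le\hat r_{i+2}$. This is known for $i=l-1$. If it holds for some $i>j$, the second bound of Lemma~\ref{lem:levels} gives $|x(a_{i-1})|\le\hat r_{i+1}$. Hence $|x(a_j)|\le\hat r_{j+2}$, and the first bound of that lemma gives $|x(t)|\le\hat r_{j+3}$.

In both cases $\alpha(|x(t)|)\le c_{j-1}<W$.\qed

\section{When ISS implies iISS}
\label{sec:main}

\subsection{Main results}

The positive assertions of this section follow the route
\[
\text{ISS}\ \overset{\text{Thm~\ref{thm:char}}}{\Longleftrightarrow}\ \text{diISS}\ \overset{\text{Remark~\ref{rem:diiss}}}{\Longrightarrow}\ \text{iISS}.
\]
The first theorem contains the main theorem of \citet{HM20a}.

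\begin{teo}
\label{thm:strong}
Every strongly ISS family that satisfies Assumption~\ref{as:main} is strongly diISS, and hence strongly iISS. Items ii) and iii) of that assumption are sharp in the following sense.
\begin{enumerate}[a)]
\item Let $\eta\in\Ki$ be concave with $\int_0^1ds/\eta(s)<\infty$. There is a scalar system without impulses and with unique solutions that is ISS but not iISS, satisfies item i), and satisfies
\[
|f(t,\xi_1,\mu)-f(t,\xi_2,\mu)|\le C_R\,\eta(|\xi_1-\xi_2|)\qquad\text{for }|\xi_1|,|\xi_2|\le R,
\]
with $C_R$ depending only on $R$.
\item There is a scalar system with $\gamma=\N$ that is strongly ISS but not even weakly iISS, satisfies items i) and ii), and has $|G(t,\xi,\mu)|\le2|\xi|$.
\end{enumerate}
\end{teo}

The second theorem settles the weak case.

\begin{teo}
\label{thm:weak}
Let $\cS\subset\Gamma$ be nonempty. For each gauge $\omega$, the following are equivalent:
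\begin{enumerate}[a)]
\item $\cS$ is $\omega$-cascade-free;
\item every weakly ISS, $\omega$-regular family over $\cS$ is weakly diISS;
\item every weakly ISS, $\omega$-regular family over $\cS$ is weakly iISS.
\end{enumerate}
Moreover, weak ISS implies weak iISS for all families over $\cS$ satisfying Assumption~\ref{as:main} if and only if $\cS$ is UIB. The same is true with (HM) in place of Assumption~\ref{as:main}.
\end{teo}

The sufficiency of UIB under (HM) is due to \citet{HM20a}.

\subsection{A class of scalar systems}

All the counterexamples needed for these theorems come from one construction. Let $V_k=(2^k,2^{k+1}]$ for $k\in\Z$, and put $V_\infty=\emptyset$ and $2^{-\infty}=0$. Fix a Lipschitz function $\varphi:\R\to[0,1]$ that equals $0$ on $[1,2]$ and $1$ outside $(1/2,4)$.

A \emph{schedule} is a function $\kappa:\R_{\ge0}\to\Z\cup\{\infty\}$ that is piecewise constant, with finitely many pieces in each bounded interval. A \emph{band system} is a scalar system with any $\gamma\in\Gamma$ and
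\begin{equation}
\label{eq:band}
f(t,\xi,\mu)=-\xi\,\varphi(2^{-\kappa(t)}\xi)+\min\{1,(|\mu|-|\xi|)_+\}+\psi(t,\xi),\qquad G(t,\xi,\mu)=H(t,\xi).
\end{equation}
Here $\psi\ge0$ is piecewise constant in $t$, Lipschitz in $\xi$ on each piece, and zero for $\xi\notin V_{\kappa(t)}$. The map $H(t,\cdot)$ sends $V_{\kappa(t)}$ into itself and fixes all other points.

The first two terms of $f$ are globally Lipschitz in $(\xi,\mu)$, with a constant independent of $t$ and $\kappa$. Their sum is at most $|\xi|+1$ in absolute value. Solutions are unique. When $\kappa(t)=k$ and $\xi\in[2^k,2^{k+1}]$,
\begin{equation}
\label{eq:inband}
f(t,\xi,0)=\psi(t,\xi),\qquad f(t,\xi,2^{k+1}+1)=1+\psi(t,\xi).
\end{equation}
In particular, $2^{k+1}$ is at rest under zero input while $\kappa=k$. To \emph{push} will mean to apply the input value $2^{k+1}+1$ outside $\gamma$, and $0$ on $\gamma$.

A collection of schedules is \emph{admissible} if for each $j\in\Z$ there is $\Delta_j$ such that, for every schedule in the collection, $\{t:|\kappa(t)-j|\le2\}$ is a union of intervals of length at most $\Delta_j$ lying at mutual distance at least $1$. The next lemma is proved in Section~\ref{sec:pf-band}.

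\begin{lema}
\label{lem:band}
A family of band systems whose schedules form an admissible collection is weakly ISS.
\end{lema}

\begin{rem}
\label{rem:climb}
Say that a scalar family \emph{climbs freely} from $2^i$ to $2^j$ if, for each $\varepsilon>0$, some member has a solution that starts at $2^i$ and reaches a value of at least $2^j$ under an input that is bounded by $2^j+1$, vanishes on $\gamma$, and vanishes outside a set of measure at most $\varepsilon$. If \eqref{eq:iiss} holds, letting $\varepsilon\to0$ gives $\alpha(2^j)\le\beta(2^i,0)$. A family is therefore not iISS, for either clock, if it climbs freely from $2$ to $2^{l+1}$ for all $l\in\N$, or from $2^{-l}$ to $1$ for all $l\in\N$.\mer
\end{rem}

\subsection{Proof of Theorem~\ref{thm:strong}}

The first assertion follows from case C1 of Theorem~\ref{thm:char} and Remark~\ref{rem:diiss}.

a) Take $\gamma=\emptyset$ and $H(t,\xi)=\xi$. For $k\in\N$, let $d_k(\xi)$ be the distance from $\xi$ to $\R\setminus V_k$, and put
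\[
D_k=2+2\int_0^{2^{k-1}}\frac{ds}{\eta(s)} .
\]
The $K$-th \emph{sweep} consists of $K$ adjacent intervals of lengths $D_1,\ldots,D_K$. On the $k$-th of them we set
\[
\kappa(t)=k,\qquad\psi(t,\xi)=\min\{\eta(d_k(\xi)),\ K\eta(1/K)\,d_k(\xi)\}.
\]
Place the sweeps $K=1,2,\ldots$ one after another, separated by gaps of length $1$ on which $\kappa=\infty$.

The function $d\mapsto\min\{\eta(d),K\eta(1/K)d\}$ is concave, increasing, Lipschitz and at most $\eta$. It equals $\eta(d)$ for $d\ge1/K$. By subadditivity, $\psi(t,\cdot)$ has modulus $\eta$. Since $\eta$ is concave, $s/\eta(s)$ is bounded on $(0,2R]$, and the stated bound on $f$ follows. Item i) holds because $|f|\le|\xi|+1+\eta(|\xi|)$. The schedule is admissible, so the system is ISS by Lemma~\ref{lem:band}.

Suppose that $x=2^k$ at the start of the $k$-th interval of the $K$-th sweep. Push until $x=2^k+1/K$. Then apply zero input, so that $\dot x=\eta(d_k(x))$, until $x=2^{k+1}-1/K$. Push again until $x=2^{k+1}$, and apply zero input for the rest of the interval. By \eqref{eq:inband}, the pushes last at most $2/K$ in total, and the whole passage lasts at most $D_k$. Using the first $l$ intervals and letting $K\to\infty$, we see that the system climbs freely from $2$ to $2^{l+1}$. It is not iISS, by Remark~\ref{rem:climb}.

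b) Take $\gamma=\N$, $\psi=0$ and $\kappa(0)=\infty$. For $k\in\N$ and $t\in(k-1,k]$, let $\kappa(t)=k$ and $H(t,\xi)=2^{k+1}$ on $V_k$. The stated bounds on $f$ and $G$ hold. The system is weakly ISS by Lemma~\ref{lem:band}. It is also strongly ISS, because the strong clock is at most $2(t-t_0)+1$. If $x(k-1)=2^k$, an arbitrarily short push moves the state into $V_k$, and then $x(k)=2^{k+1}$. Remark~\ref{rem:climb} applies again.\qed

\subsection{Proof of Theorem~\ref{thm:weak}}

Case C4 of Theorem~\ref{thm:char} gives a)$\Rightarrow$b), and Remark~\ref{rem:diiss} gives b)$\Rightarrow$c).

To prove c)$\Rightarrow$a), suppose that $\cS$ contains an $\omega$-cascade with parameters $D_i,q_i$. For $K\in\N$, let $\gamma_K$ and $I_1,\ldots,I_K$ be as in Definition~\ref{def:cascade}. We define a band system with impulse times $\gamma_K$ and $\psi=0$. Outside the $I_i$, let $\kappa=\infty$. For $t\in I_i$, put $k=i$ if the cascade is ascending and $k=-i$ if it is descending, and let
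\[
\kappa(t)=k,\qquad H(t,\xi)=2^k+\min\{\omega^{[q_i]}(\xi-2^k),\,2^k\}\quad\text{for }\xi\in V_k .
\]
The set $\{t:|\kappa(t)-j|\le2\}$ is empty or an interval made of at most five of the $I_i$, all with $i\le|j|+2$. Hence the schedules are admissible, and this family, indexed by $K$, is weakly ISS.

For $t\in I_i$, the map $H(t,\cdot)$ is continuous on $\R$ and has modulus $\omega^{[q_i]}$ on $V_k$. Its modulus on $\R$ is thus at most $s+\omega^{[q_i]}(s)\le\omega^{[q_i+1]}(s)$. On $[-R,R]$ it is the identity unless $2^k<R$. For either kind of cascade, this leaves only finitely many values of $q_i$. So the family is $\omega$-regular.

\begin{claim}
\label{clm:climb}
Let $I_i=(a,t]$ carry the value $\kappa=k$, and let $K\ge2^k$. A push of duration at most $2^kD_i/K$, followed by zero input, steers $x(a)=2^k$ to $x(t)=2^{k+1}$.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{clm:climb}:}
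Choose $s\in(a,t]$ at which the maximum defining $A^{\gamma_K}_{q_i}(a,t)$ is attained. Put $J=q_i\,n^{\gamma_K}_{[s,t]}$ and $d=2^k(s-a)/K\le s-a$. Push on $(a,a+d)$, stopping earlier if the state reaches $2^{k+1}$. Once reached, this value is kept until time $t$.

Suppose that it is not reached by time $t$. Jumps do not decrease the state, so \eqref{eq:inband} gives $x(s^-)-2^k\ge d$. Each jump in $[s,t]$ then applies $\omega^{[q_i]}$ to $x-2^k$. By \eqref{eq:gauge},
\[
x(t)-2^k\ge\omega^{[J]}(d)\ge\frac{2^k}{K}\,\omega^{[J]}(s-a)\ge2^k,
\]
which is a contradiction.\mer

\medskip
Fix $l\in\N$. Apply the claim to $I_1,\ldots,I_l$ in their order in time, and let $K\to\infty$. In the ascending case, the family climbs freely from $2$ to $2^{l+1}$. In the descending case, it climbs freely from $2^{-l}$ to $1$. By Remark~\ref{rem:climb}, c) fails.

We turn to the last assertions. If $\cS$ is UIB, case C2 of Theorem~\ref{thm:char} applies. Suppose that it is not. For each $K\in\N$, some $\gamma_K\in\cS$ has consecutive points $\tau_0<\cdots<\tau_{2K^2}$ in an interval of length $1$. Put $\varepsilon_0=1$, and choose $\varepsilon_K\in(0,\varepsilon_{K-1}/2]$ smaller than every gap between these points. The function
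\[
\omega(s)=2s+\sum_{K\ge1}\varepsilon_{K-1}\min\{s/\varepsilon_K,\,1\}
\]
is a gauge, since the series converges uniformly and its terms are concave and nondecreasing. It satisfies $\omega(\varepsilon_K)\ge\varepsilon_{K-1}$ for every $K$. Hence $\omega^{[K]}(\varepsilon_K)\ge1$ and $\omega^{[2K]}(\varepsilon_K)\ge2^K$.

Let $I_i=(\tau_{2K(i-1)},\tau_{2Ki}]$ for $i=1,\ldots,K$. Taking for $s$ in \eqref{eq:A} the first impulse time in $I_i$ shows that $I_i$ is a $(1,1,K)$-burst. Thus $\cS$ contains an ascending $\omega$-cascade with $q_i=1$. The family constructed above from this cascade is weakly ISS and not weakly iISS. Its flow maps are uniformly globally Lipschitz. Its jump maps do not depend on $\mu$ and have the common global modulus $\omega^{[2]}$. All these maps vanish at the origin. The family therefore satisfies (HM), and hence Assumption~\ref{as:main}.\qed

\begin{rem}
If $\cS=\{\gamma\}$, the counterexample can be taken to be a single system. Indeed, $A^\gamma_{q_1}$ is bounded on the subintervals of any bounded interval. For fixed $l$, the interval $I_1\cup\cdots\cup I_l$ therefore moves to infinity as $K\to\infty$. For $l=1,2,\ldots$ in turn, choose $K\ge l$ so that this interval begins at least one time unit after the previous one ends. Placing all of them in one schedule preserves admissibility, $\omega$-regularity and free climbing.\mer
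\end{rem}

\subsection{Examples}

\begin{ex}
\label{ex:free}
Given a gauge $\omega$, choose $\varepsilon_j>0$ with $\omega^{[j^2]}(j\varepsilon_j)\le1$. This forces $j\varepsilon_j\le1/2$. For Lipschitz jump maps one can take $\varepsilon_j=2^{-j^2}/j$. Consider
\[
\gamma=\{j^2+i\varepsilon_j:j\in\N,\ 1\le i\le j\},\qquad\gamma'=\{j+i\varepsilon_j:j\in\N,\ 1\le i\le j\}.
\]
The two sequences consist of the same clusters, differently spaced. Neither is UIB.

The set $\{\gamma\}$ is $\omega$-cascade-free. To see this, fix $D$ and $q$, and suppose that there are two adjacent $(D,q,K)$-bursts with $K$ large. Each contains many impulse times, so both lie far out on the time axis. The distances between clusters tend to infinity. Hence both bursts meet one and the same cluster, of index $j\ge q$, and no other. The later burst then starts at or after the first point of that cluster. Its amplification is at most $\max\{D,\omega^{[qj]}(j\varepsilon_j)\}\le\max\{D,1\}$, which is impossible for large $K$.

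For $\gamma'$, the adjacent intervals $(j-\frac12,j+\frac12]$ have amplification at least $\omega^{[j]}(1/2)\ge2^{j-1}$, and so they form an ascending cascade. Thus weak ISS implies weak iISS for every $\omega$-regular system with impulse times $\gamma$, but not for every one with impulse times $\gamma'$.\mer
\end{ex}

\begin{ex}
\label{ex:ti}
The weak implication can fail with time-invariant, globally Lipschitz maps. Let
\[
f(\xi,\mu)=-\xi+\mu,\qquad\gamma=\{4j+i/j^2:j\in\N,\ 1\le i\le j\}.
\]
Put $G(\xi)=\min\{2\xi-2^k,2^{k+1}\}$ for $\xi\in V_k$, $k\in\Z$, and $G(\xi)=\xi$ for $\xi\le0$. This map has Lipschitz constant $2$.

The interval $[-2^l,2^l]$ is invariant when $|u|\le2^l$. Every time interval of length $5$ contains an impulse-free open interval of length $2$, and $e^{-2}+1/4<1/2$. Hence, if $|x(a)|\le2^l$ and $|u|\le2^{l-2}$, then $|x(t)|\le2^{l-1}$ for $t\ge a+5$. Weak ISS follows as at the end of Section~\ref{sec:pf-band}, with gain $\rho(s)=4s$.

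Now fix $l\ge2$. Let $x(4j)=2$, and apply $u=2^l+1$ on $(4j,4j+1/j]\setminus\gamma$ and zero elsewhere. As long as $x<2^l$ during this pulse, we have $\dot x\ge1$, and jumps do not decrease $x$. If $x\ge2^k$ at the start of a flow interval, then $x-2^k\ge j^{-2}$ at its end. Each subsequent jump doubles $x-2^k$ until $x\ge2^{k+1}$, which takes at most $k+2\log_2j+1$ jumps. So $2^l$ is reached within $l(l+2\log_2j)$ jumps, and this number is less than $j$ for large $j$. The system climbs freely from $2$ to $2^l$, and is not weakly iISS.\mer
\end{ex}

\section{Complementary proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{sec:pf-step}

We need the following property of gauges.

\begin{claim}
\label{clm:sqrt}
If $\omega$ is a gauge, $j\in\N$, $d>0$ and $\omega^{[2j]}(d)\le1$, then $\omega^{[j]}(\sqrt d)\le\sqrt{\omega^{[2j]}(d)}$.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{clm:sqrt}:}
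Let $j=1$, and note that $d\le\sqrt d$. If $\omega(d)\ge\sqrt d$, then $\omega(\sqrt d)\le\omega^{[2]}(d)\le\sqrt{\omega^{[2]}(d)}$. Otherwise both $d$ and $\omega(d)$ are at most $\sqrt d$. Since $\omega(s)/s$ is nonincreasing,
\[
\omega^{[2]}(d)=d\cdot\frac{\omega(d)}{d}\cdot\frac{\omega(\omega(d))}{\omega(d)}\ge d\left(\frac{\omega(\sqrt d)}{\sqrt d}\right)^2=\omega(\sqrt d)^2 .
\]
To pass from $j$ to $j+1$, apply the case $j=1$ with $\omega^{[2j]}(d)$ in place of $d$.\mer

\medskip
Write $R=R_k$, $T=T_k$ and $\varepsilon=r_{k-1}/2$. Let $v(s)=u(s)$ where $|u(s)|\le b_k$, and $v(s)=0$ elsewhere. By \eqref{eq:small}, $v=u$ on $\gamma\cap(a,t]$. Let $y$ be a maximal solution with input $v$ and $y(a)=x(a)$. By \eqref{eq:iss}, it is defined on $[a,\infty)$ and
\begin{equation}
\label{eq:y}
|y(s)|\le\max\{\beta(r_k,\theta(a,s)),\,\varepsilon\}\le r_{k+1}/2 .
\end{equation}
At the end of a full step, \eqref{eq:y} gives $|y|\le\varepsilon$. Both assertions will therefore follow once we show that $z=|x-y|$ stays below $\varepsilon$ on $[a,t]$.

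Suppose that it does not. By right-continuity there is a first time $t^*\in(a,t]$ with $z(t^*)\ge\varepsilon$. On $[a,t^*)$ we have $|x|,|y|\le R$, and the same bound holds for the left limits at $t^*$. Define $p(s)=2N(R)(1+\nu(|u(s)|))$ where $|u(s)|>b_k$, and $p(s)=0$ elsewhere. By \eqref{eq:small},
\begin{equation}
\label{eq:p}
\int_a^{t^*}p(s)\,ds\le2N(R)\delta,\qquad\int_a^{t^*}p(s)^2ds\le4N(R)^2\delta .
\end{equation}
We use item ii) of Assumption~\ref{as:main} where $|u|\le b_k$, item i) where $|u|>b_k$, and item iii) at the jumps. Since $\dot z=0$ almost everywhere on $\{z=0\}$, we obtain
\begin{equation}
\label{eq:z}
z(a)=0,\qquad\dot z\le\eta_R(z)+p\ \text{ a.e.\ on }[a,t^*],\qquad z(\tau)\le\zeta_R(z(\tau^-))\ \text{ for }\tau\in\gamma\cap(a,t^*].
\end{equation}
We now choose $\delta$, depending only on $k$ and $K$, so that \eqref{eq:p} and \eqref{eq:z} force $z(t^*)<\varepsilon$.

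\emph{Cases C1--C3.} For $\epsilon>0$, the Osgood condition provides $c(\epsilon)\in(0,\epsilon)$ with $\int_{c(\epsilon)}^{\epsilon}dr/\eta_R(r)>T$. We use the argument of \citet{B56}. Suppose that
\[
z(s)\le Z(s):=c(\epsilon)+\int_{s_0}^s\eta_R(z(s'))\,ds'
\]
on an interval of length at most $T$ that starts at $s_0$. Then $\dot Z\le\eta_R(Z)$ almost everywhere, so $\int_{c(\epsilon)}^{Z(s)}dr/\eta_R(r)\le T$. Hence $z<\epsilon$ on that interval.

In case C3, jumps do not increase $z$. The preceding observation then applies on all of $[a,t^*]$ with $\epsilon=\varepsilon$, provided that $2N(R)\delta\le c(\varepsilon)$.

In cases C1 and C2, a step contains at most $\bar n$ impulse times, where $\bar n$ depends only on $k$. Put $\epsilon_{\bar n}=\varepsilon$. For $j=\bar n,\ldots,1$, choose $\epsilon_{j-1}\in(0,\epsilon_j]$ with $\zeta_R(\epsilon_{j-1})\le c(\epsilon_j)/2$. Take $\delta$ with $2N(R)\delta\le\min_jc(\epsilon_j)/2$. Number the flow intervals in $[a,t^*]$ from $0$; the last one may be a single point. By induction, $z$ starts the $j$-th of them at a value not exceeding $c(\epsilon_j)/2$, and so stays below $\epsilon_j$ on it. In particular, $z(t^*)<\varepsilon$.

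\emph{Case C4.} Write $L=L_R$, $q=q_R$, $Q=Q_k=2q+2$ and $M=\omega^{[Q]}(K)$. The amplification is less than $K$ before the end of the step. By \eqref{eq:Ajump}, it follows that $A^\gamma_Q(a,t^*)\le M$.

Put $\tilde z(s)=e^{-L(s-a)}z(s)$. By \eqref{eq:z} and \eqref{eq:gauge}, the derivative of $\tilde z$ is at most $p$, and $\tilde z(\tau)\le\omega^{[q]}(\tilde z(\tau^-))$ at the jumps. Induction over the jumps, using subadditivity, gives
\begin{equation}
\label{eq:sum}
\tilde z(t^*)\le\sum_{j=0}^{n^\gamma_{(a,t^*]}}\omega^{[qj]}(P_j),
\end{equation}
where $P_j$ is the integral of $p$ over $\{s\in(a,t^*):n^\gamma_{(s,t^*]}=j\}$.

Choose $J\in\N$, and then $\delta>0$, such that
\[
4^{-J}M\le1,\qquad2^{1-J}\sqrt M<\frac{\varepsilon e^{-LT}}2,\qquad4N(R)^2\delta\le1,\qquad\sum_{j=0}^{J-1}\omega^{[qj]}(2N(R)\delta)<\frac{\varepsilon e^{-LT}}2 .
\]
By \eqref{eq:p}, the terms of \eqref{eq:sum} with $j<J$ add up to less than $\varepsilon e^{-LT}/2$.

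For a term with $j\ge J$, let $s_j$ be the $j$-th last impulse time in $(a,t^*]$. The set defining $P_j$ lies in $(a,s_j)$. The Schwarz inequality and \eqref{eq:p} therefore give $P_j\le\sqrt{s_j-a}$. Since $n^\gamma_{[s_j,t^*]}=j$, we obtain from \eqref{eq:gauge} and \eqref{eq:A} that
\[
\omega^{[2qj]}(s_j-a)\le4^{-j}\,\omega^{[Qj]}(s_j-a)\le4^{-j}M\le1 .
\]
Claim~\ref{clm:sqrt} now yields $\omega^{[qj]}(P_j)\le2^{-j}\sqrt M$. These terms also add up to less than $\varepsilon e^{-LT}/2$. Hence $z(t^*)\le e^{LT}\tilde z(t^*)<\varepsilon$.

In every case we have contradicted the choice of $t^*$.\qed

\subsection{Proof of Lemma~\ref{lem:return}}
\label{sec:pf-return}

In cases C1--C3 every step is full. Let $a'$ be the end of the step of level $k$ from $a$, and apply Lemma~\ref{lem:step}. The result holds with $h(k)=k+1$ and $\bar T_k=T_k+1$.

Consider case C4. Given a member, a threshold $K$, a time $a$ and a level $k$, we define a sequence of adjacent steps, called a \emph{walk from level $k$}. Its first step is the step of level $k$ from $a$. After a full step the level decreases by one, and after an interrupted step it increases by one. The walk stops when the level becomes $k-1$. It does not depend on the input or on the solution.

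Cut the walk after each interrupted step. A piece that ends with an interrupted step will be called a \emph{block}. The steps of a block have strictly decreasing levels. Consequently, if these levels lie in $[k',k'']$, then the block is a
\begin{equation}
\label{eq:block}
(T_{k'}+\cdots+T_{k''},\ Q_{k''},\ K)\text{-burst}.
\end{equation}

\emph{Walks stop.} The steps of the $i$-th block of a walk from level $k$ have levels in $[k,k+i-1]$. By \eqref{eq:block}, this block is a $(D_i,q_i,K)$-burst with
\[
D_i=T_k+\cdots+T_{k+i-1},\qquad q_i=Q_{k+i-1}.
\]
These sequences depend only on $k$. Since there is no ascending cascade, the configuration in Definition~\ref{def:cascade}a) fails to exist for them for some integer $K_k$. For $K\ge K_k$, a $(D,q,K)$-burst is also a $(D,q,K_k)$-burst. Hence every walk from level $k$ with threshold $K\ge K_k$ has fewer than $K_k$ interrupted steps. Such a walk stops after at most $2K_k$ steps, and its levels stay below $k+K_k$.

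Let $h(k)$ be the least integer such that, for all sufficiently large $K$, the levels of all walks from level $k$ stay below $h(k)$. We have shown that $k<h(k)\le k+K_k$.

\emph{Walks from low levels stay low.} Fix $l\in\Z$. Suppose that a walk from a level $k<l$ reaches level $l$, and consider it up to the first time it does so. This part consists of at least $l-k$ blocks, which we number backwards from the last one. From the start of the final step of the $i$-th block onwards, the level rises exactly $i$ times and ends at $l$. That step thus has level at least $l-i$, and all steps of the block have levels in $[l-i,l-1]$. By \eqref{eq:block}, the block is a $(D_i',Q_{l-1},K)$-burst with
\[
D_i'=T_{l-i}+\cdots+T_{l-1}.
\]
These sequences depend only on $l$, and $Q_{l-1}$ is independent of $i$. Since there is no descending cascade, the configuration in Definition~\ref{def:cascade}b) fails to exist for them for some integer $K_l'$. So no such walk exists when $K\ge K_l'$ and $l-k\ge K_l'$. Hence $h(k)\le l$ for all $k\le l-K_l'$. As $l$ is arbitrary, $h(k)\to-\infty$ as $k\to-\infty$.

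\emph{Conclusion.} For each $k$, fix $K\ge K_k$ so large that all walks from level $k$ stay below $h(k)$. Let $\delta_k$ be the least of the numbers given by Lemma~\ref{lem:step} for this $K$ and the levels $k,\ldots,h(k)-1$. Put
\[
\bar T_k=2K_k\max_{k\le j<h(k)}T_j ,
\]
and let $a'$ be the time at which the walk from level $k$ starting at $a$ stops. Its last step is full, so $1\le a'-a\le\bar T_k$. An input that is $(b_k,\delta_k)$-small is also $(b_j,\delta_k)$-small for every $j\ge k$. We may therefore apply Lemma~\ref{lem:step} to the successive steps up to time $t$. By induction, $|x|\le r_j$ at the start of each step of level $j$, and $|x|\le r_{j+1}\le r_{h(k)}$ during that step. If $t=a'$, the last step gives $|x(a')|\le r_{k-1}$.\qed

\subsection{Proof of Lemma~\ref{lem:band}}
\label{sec:pf-band}

Fix a solution on $[t_0,t]$, put $U=\|u\|_{(t_0,t]}$, and let $a\in[t_0,t]$ satisfy $|x(a)|\le2^j$.

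Suppose first that $U\le2^j$. Then $|x|\le2^j$ on $[a,t]$. Indeed, each band is either contained in $[-2^j,2^j]$ or disjoint from it, so the jumps preserve this interval. Also, $\psi(s,\cdot)$ vanishes at $2^j$ and on the negative half-line. For $|\xi|\ge2^j\ge|\mu|$ we thus have
\[
\operatorname{sgn}(\xi)\,f(s,\xi,\mu)\le C(|\xi|-2^j),
\]
where $C$ is a Lipschitz constant of $\psi(s,\cdot)$ valid for $s\in[t_0,t]$. Gronwall's inequality, applied to $(|x|-2^j)_+$, shows that the flow preserves the interval too.

Suppose next that $U\le2^{j-1}$ and $a+\Delta_j+2\le t$. By admissibility, $[a,a+\Delta_j+2]$ contains an open interval of length $1$ on which $|\kappa-j|\ge3$. At such times, a state with $2^{j-1}<|x|\le2^j$ obeys $\dot x=-x$ and is fixed by the jumps. Since $e^{-1}<1/2$, it cannot remain in that region during the whole interval. By the invariance just proved, $|x|\le2^{j-1}$ on $[a+\Delta_j+2,t]$.

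The first property gives $|x(t)|\le2\max\{|x(t_0)|,U\}$. Iterating the second shows that for all $r,\varepsilon>0$ there is $T$, common to all members, such that $|x(t)|\le\max\{\varepsilon,2U\}$ whenever $|x(t_0)|\le r$ and $t-t_0\ge T$.

Let $\beta_0(r,s)$ be the supremum of $|x(t)|$ over all members, solutions and times with $|x(t_0)|\le r$, $t-t_0\ge s$ and $|x(t)|>2U$. This function is nondecreasing in $r$, nonincreasing in $s$, at most $2r$, and tends to $0$ as $s\to\infty$. It therefore has a majorant $\beta\in\KL$, by the standard construction \citep[see][]{LSW96}. Then \eqref{eq:iss} holds for the weak clock with $\rho(s)=2s$.\qed

\section{Conclusions}
\label{sec:concl}

Under Assumption~\ref{as:main}, strong ISS of a family of time-varying impulsive systems is equivalent to a discounted iISS estimate. Neither the Osgood condition nor the continuity of the jump maps can be omitted. For the weak clock and $\omega$-regular families, the absence of $\omega$-cascades is the exact condition on the impulse times under which ISS always implies iISS. If the modulus of the jump maps is unrestricted, the exact condition is UIB. Our necessity proofs use time-varying maps. Example~\ref{ex:ti} shows that the weak implication also fails for some time-invariant maps, but we have not determined the exact condition on the impulse times for that smaller class.

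\begin{thebibliography}{99}

\bibitem[Arora et~al.(2026)]{APS26}
Arora, S., Preu{\ss}ler, P., Schwenninger, F.L., 2026. ISS and integral ISS coincide for linear systems with bounded inputs. arXiv:2609.40348.

\bibitem[Bihari(1956)]{B56}
Bihari, I., 1956. A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations. Acta Math. Acad. Sci. Hungar. 7, 81--94.

\bibitem[Gr\"une(2002)]{G02}
Gr\"une, L., 2002. Input-to-state dynamical stability and its Lyapunov function characterization. IEEE Trans. Automat. Control 47, 1499--1504.

\bibitem[Haimovich et~al.(2025)]{HLRM25}
Haimovich, H., Liu, S., Russo, A., Mancilla-Aguilar, J.L., 2025. Input-power-to-state stability of time-varying systems. Automatica.

\bibitem[Haimovich and Mancilla-Aguilar(2019)]{HM19}
Haimovich, H., Mancilla-Aguilar, J.L., 2019. ISS implies iISS even for switched and time-varying systems (if you are careful enough). Automatica 104, 154--164.

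\bibitem[Haimovich and Mancilla-Aguilar(2020a)]{HM20a}
Haimovich, H., Mancilla-Aguilar, J.L., 2020a. Strong ISS implies strong iISS for time-varying impulsive systems. Automatica 122. arXiv:1909.00858.

\bibitem[Haimovich and Mancilla-Aguilar(2020b)]{HM20b}
Haimovich, H., Mancilla-Aguilar, J.L., 2020b. Nonrobustness of asymptotic stability of impulsive systems with inputs. Automatica 122. arXiv:1910.07610.

\bibitem[Hespanha et~al.(2008)]{HLT08}
Hespanha, J.P., Liberzon, D., Teel, A.R., 2008. Lyapunov conditions for input-to-state stability of impulsive systems. Automatica 44, 2735--2744.

\bibitem[Lin et~al.(1996)]{LSW96}
Lin, Y., Sontag, E.D., Wang, Y., 1996. A smooth converse Lyapunov theorem for robust stability. SIAM J. Control Optim. 34, 124--160.

\bibitem[Mancilla-Aguilar et~al.(2023)]{MRH23}
Mancilla-Aguilar, J.L., Rojas-Ruiz, J.E., Haimovich, H., 2023. Characterization of integral input-to-state stability for nonlinear time-varying systems of infinite dimension. SIAM J. Control Optim. 61. arXiv:2205.15993.

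\bibitem[Noroozi et~al.(2017)]{NKG17}
Noroozi, N., Khayatian, A., Geiselhart, R., 2017. A characterization of integral input-to-state stability for hybrid systems. Math. Control Signals Systems 29. arXiv:1606.07508.

\bibitem[Praly and Wang(1996)]{PW96}
Praly, L., Wang, Y., 1996. Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability. Math. Control Signals Systems 9, 1--33.

\bibitem[Sontag(1989)]{S89}
Sontag, E.D., 1989. Smooth stabilization implies coprime factorization. IEEE Trans. Automat. Control 34, 435--443.

\bibitem[Sontag(1998)]{S98}
Sontag, E.D., 1998. Comments on integral variants of ISS. Systems Control Lett. 34, 93--100.

\end{thebibliography}

\end{document}
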